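# Aligning Subpolynomially Many Sparse Erdős–Rényi Graphs with Arbitrary Edgewise Correlation: A Minimum-Cut Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When several Erdős–Rényi graphs are independent subsamples of one parent, the obstacle to aligning them exactly is a single graph set against all the others. We ask which graphs can be aligned with which under arbitrary edgewise correlation. Each pair of the $n$ nodes independently draws the set of graphs in which it is an edge. The common law of these sets may be any law under which the union of the $m$ graphs has density at most $n^{-1/2-\eta}$, for a fixed $\eta>0$. The capacity of a bipartition of the graphs is the mean number of edges at a node that appear on both sides.

For $m=n^{o(1)}$, exact recovery of all correspondences has a sharp threshold where the minimum capacity equals $\log n$. For $m=o(\log n)$, the same holds for any subset of the graphs, with the minimum taken over bipartitions that separate the subset. The other graphs need not be alignable. Neither range of $m$ can be enlarged. As an application, we find the threshold for graphs that evolve along a binary tree of growing height $o(\log n)$ and are observed only at the leaves.

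## 1 Introduction

Networks that describe the same population are usually correlated, and graph alignment is the task of recovering the hidden correspondence between their nodes. Ameen and Hajek [AH24] showed that several graphs can be aligned exactly even when no two of them can be aligned on their own. Their graphs are exchangeable, since each keeps the edges of a common parent independently and at the same rate. Many collections of networks lack this symmetry.

1. **Related species.** Protein interaction networks are aligned across species [SXB08]. Close relatives share recent interactions, while distant relatives share only ancient ones.
2. **Snapshots.** Consecutive snapshots of an evolving network overlap heavily, although the first and last may have almost no edge in common.
3. **Auxiliary data.** An attacker linking two social networks [NS09] may also hold datasets that are too sparse to be de-anonymized themselves.

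In [AH24], a node is matched by passing it along a chain of graphs. This suggests treating the collection of graphs as a network that carries information about identities. Is alignment governed by the cuts of that network, and for how many graphs does this remain true? We answer both questions for sparse homogeneous graphs.

### 1.1 Related Work

The subsampling model is due to Pedarsani and Grossglauser [PG11]. For two sparse, positively correlated graphs, Cullina and Kiyavash [CK17] located the exact recovery threshold where the intersection graph has mean degree $\log n$. Cullina and co-authors [CKMP19] introduced the $k$-core estimator, which returns a partial matching without errors. Rácz and Sridhar [RS23] extended its analysis to inhomogeneous graphs.

Now take a fixed number $m$ of subsamples, at rate $s$, of a parent with density $C\log n/n$. Ameen and Hajek [AH24] and, independently, Rácz and Zhang [RZ24] found the threshold $Cs(1-(1-s)^{m-1})=1$. The former paper is the closest to ours. It attaches a transitivity graph to each node and proves that the weakest cuts of this graph are singletons. We take from it the use of cuts, the deletion of a node to gain independence, and the genie-aided converse. Converses that reveal all but the last matching are developed further in [AH26].

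Vassaux and Massoulié [VM25] and Even and Ganassali [EG25] study exchangeable models of multiple Gaussian graphs. Wang and Hu [WH26] consider general laws for matching several views of vector-valued records, where swaps across a cut also obstruct exact recovery. We know of no earlier sharp threshold for more than two sparse graphs with a general joint edge law.

### 1.2 Contributions

We prove a minimum-cut threshold for all the graphs when $m=n^{o(1)}$, and for any subset of them when $m=o(\log n)$. Counterexamples show that both ranges are best possible.

Transitive closure of pairwise $k$-core matchings can already fail when $m$ is of order $\sqrt{\log n}$, so other estimators are needed. Our first estimator matches one graph at a time against a growing union. Our second matches groups of graphs jointly, choosing the groups by an expansion property. Neither is computationally efficient.

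## 2 Model

Let $m=m(n)\ge2$, and let $\nu=\nu_n$ be a probability law on subsets of $[m]$. Each pair $e$ of nodes in $[n]$ independently receives a *pattern* $A_e\sim\nu$. The graph $G'_a$ consists of the pairs $e$ with $a\in A_e$. The union $G$ of these graphs is an Erdős–Rényi graph of density $p=\nu(A\ne\emptyset)$. Throughout, we assume that for a fixed $\eta>0$,

$$p\le n^{-1/2-\eta}. \tag{1}$$

We observe $G_1,\dots,G_m$, obtained by relabeling the $G'_a$ with independent uniform permutations $\pi^*_a$. Let $T\subseteq[m]$ with $|T|\ge2$. An estimator *exactly aligns* $T$ if it outputs $\pi^*_b\circ(\pi^*_a)^{-1}$ for all $a,b\in T$. It may use all $m$ graphs.

A set *crosses* $U\subseteq[m]$ if it meets both $U$ and $[m]\setminus U$. Define

$$\lambda(U)=n\,\nu(A\text{ crosses }U),\qquad \lambda_T=\min\{\lambda(U):T\text{ crosses }U\}.$$

Thus $\lambda_T$ is the capacity of the smallest cut separating $T$ in the hypergraph where $A$ has weight $n\nu(A)$.

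**Some special cases.**

1. *Unequal subsampling.* A parent graph has density $C\log n/n$, and $G'_a$ keeps each parent edge independently with probability $s_a\in(0,1)$. The rates may depend on $n$.
2. *Evolution on a tree.* The root of a complete binary tree of height $h$ carries an Erdős–Rényi graph of density $\rho=C\log n/n$. Each child keeps each edge of its parent independently with probability $s$. It then adds an independent Erdős–Rényi graph that restores the density to $\rho$. Only the $m=2^h$ leaves are observed.

**Notation.** Set $k=\lceil4/\eta\rceil$ and $\kappa=4k+1$. For $B\subseteq[m]$, let $\lambda^B(U)=n\,\nu(A\cap B\text{ crosses }U)$, which is nondecreasing in $B$. A list of subsets of $B$ is *$k$-connected* if every nonempty $U\subsetneq B$ is crossed by at least $k$ of them. Logarithms are natural unless marked, and "w.h.p." means with probability $1-o(1)$. For a sum $X$ of independent indicators and $\gamma\in(0,1)$, we use the Chernoff bounds

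$$\mathbb P(X\le \mathbb EX/2)\le e^{-\mathbb EX/8},\qquad \mathbb P(X\le x)\le\gamma^{-x}e^{-(1-\gamma)\mathbb EX}. \tag{2}$$

## 3 Main Results and Algorithms

### 3.1 Exact recovery threshold: Positive results

Fix $\varepsilon>0$.

**Theorem 1.** *Assume (1) and $m=o(\log n)$. If $\lambda_T\ge(1+\varepsilon)\log n$, then Algorithm 1 exactly aligns $T$ w.h.p.*

**Theorem 2.** *Assume (1) and $m=n^{o(1)}$. If $\lambda_{[m]}\ge(1+\varepsilon)\log n$, then Algorithm 2 exactly aligns all $m$ graphs w.h.p.*

Together with the converse in Theorem 5 below, these results settle the two special cases.

**Corollary 3 (Unequal subsampling).** *Fix $C>0$. Suppose that $m=o(\log n)$, or that $T=[m]$ and $m=n^{o(1)}$. Then $T$ can be exactly aligned w.h.p. if*

$$C\min_{a\in T}s_a\Big(1-\prod_{b\ne a}(1-s_b)\Big)$$

*is at least $1+\varepsilon$, and cannot be if it is at most $1-\varepsilon$.*

For example, take two graphs of rate $s$ and $\lfloor\sqrt{\log n}\rfloor$ auxiliary graphs of rate $c/\sqrt{\log n}$. Each auxiliary graph has $n^{1-o(1)}$ isolated nodes, so it cannot be exactly aligned with anything. Together they nevertheless move the threshold for the first two graphs from $Cs^2=1$ to $Cs(1-(1-s)e^{-c})=1$.

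**Corollary 4 (Evolution on a tree).** *Fix $C>0$ and $s\in(0,1)$, and let $h\to\infty$ with $h=o(\log n)$. For $s>1/2$, the leaves can be exactly aligned w.h.p. if $C(2-1/s)^2>1$, and cannot be if $C(2-1/s)^2<1$. For $s\le1/2$, they cannot be exactly aligned for any $C$.*

Here the bottleneck separates the two halves of the tree, so the bound from singleton cuts is not tight. If $h/\log\log n\to\infty$, two leaves in opposite halves share only $o(1)$ edges per node, yet every node is matched above the threshold. The value $1/2$ is the percolation threshold of the tree, which also governs the random cluster model of phylogeny [MS04].

### 3.2 Exact recovery threshold: Negative results

**Theorem 5.** *Assume (1), with $m$ arbitrary. If $\lambda_T\le\log n-\omega(1)$, then every estimator exactly aligns $T$ with probability $o(1)$.*

The next result shows that the restrictions on $m$ in Theorems 1 and 2 are necessary.

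**Theorem 6.** *Fix $\beta\in(0,1/4)$, and consider either of the settings*

- *(a) $m=\lfloor\beta\log n\rfloor$ and $T=\{1,2\}$;*
- *(b) $m=\lfloor n^\beta\rfloor$ and $T=[m]$.*

*There are laws satisfying (1) with $\lambda_T=(1+\beta/5)\log n$ for which every estimator exactly aligns $T$ with probability at most $1/2+o(1)$.*

The exponent $1/2$ in (1) is also necessary: two independent graphs of density $\sqrt{2\log n/n}$ have $\lambda_{\{1,2\}}=2\log n$.

### 3.3 Estimation Algorithms

We first explain why pairwise cores do not suffice. Take two groups of $\lceil2\sqrt{\log n}\rceil$ graphs. Let each group be a pattern with probability $2\log n/n$, and let each pair of graphs from opposite groups be a pattern with probability $1/(2n)$. Then $\lambda_{[m]}\ge2\log n$. However, every intersection graph across the groups is subcritical, and w.h.p. all their $3$-cores are empty.

The first algorithm pools the edges that have already been matched. It does not use $\nu$. We may assume $1\in T$.

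> **Algorithm 1: Matching against a growing union**
>
> 1. Label each node of $G_1$ by itself, and leave all other nodes unlabeled.
> 2. Let $H$ be the graph on the labels formed by all edges, from all $m$ graphs, whose two ends are labeled.
> 3. Search for a *move*. This is an injective extension of the labeling of one graph $G_a$ to a nonempty set $S$ of new nodes, under which every node of $S$ has at least $\kappa$ edges mapped into $H$.
> 4. If a move exists, perform it and return to step 2. Otherwise output the labels.

For larger $m$, it can happen that no two graphs overlap enough for a first move. The second algorithm therefore merges many blocks of graphs at once. Put $w=\log n/(4\log m)$, which tends to infinity when $m=n^{o(1)}$. For disjoint blocks $B_1,\dots,B_r\subseteq[m]$, write $B_I=\bigcup_{i\in I}B_i$ and $B=B_{[r]}$. The blocks form an *expanding group* if $r\ge2$ and

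$$\lambda^B(B_I)\ge\tfrac14\log n+w\log\binom r{|I|}\qquad\text{for all }\emptyset\ne I\subsetneq[r]. \tag{3}$$

A *labeling* $\sigma$ of $B$ consists of a bijection $\sigma_a$ from the nodes of $G_a$ to $[n]$ for each $a\in B$. The nodes that receive a given label, one from each graph, form a *row*. The pattern of two rows is the set of $a\in B$ for which their entries are adjacent in $G_a$. A set $W$ of rows is *certified* if every nonempty $S\subseteq W$ with $|S|\le n/4$ contains a row whose patterns with the rows of $W\setminus S$ are $k$-connected.

Let $f_I(\sigma)$ be the number of edges of $\bigcup_{a\in B_I}\sigma_a(G_a)$. In the subsampling model, minimizing the size of the full union is maximum likelihood [AH24]. We instead average over unions of all sizes. Let $J_q$ contain each element of $[r]$ independently with probability $q$, and define the score

$$\Psi(\sigma)=\sum_q q^{-1}\,\mathbb E f_{J_q}(\sigma).$$

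The expectation is over $J_q$ only. Here and below, $q$ runs over those of $1,\frac12,\frac14,\dots$ that are at least $1/r$.

> **Algorithm 2: Merging expanding groups**
>
> Start with the partition of $[m]$ into singletons. The block $\{a\}$ stores each node of $G_a$ as a row. While more than one block remains:
>
> 1. Using only $\nu$, choose an expanding group $B_1,\dots,B_r$ of current blocks, with union $B$.
> 2. Call a labeling of $B$ *admissible* if it keeps every stored row of every $B_i$ together. A *candidate* is an admissible labeling whose score is within $n/10$ of the smallest admissible score.
> 3. Merge the group into the block $B$. Store a largest certified set of rows, over all candidates.
>
> Output the stored rows of $[m]$.

## 4 Preliminaries: On Collisions and Hypergraph Cuts

### 4.1 On edges that collide

A *confusion family* is a nonempty list of subsets of $[n]$, each with between $2$ and $m$ elements, such that no node lies in more than $m$ of them. Its *size* $z$ is the sum of their cardinalities. Write $u\approx u'$ if $u=u'$ or some member contains both. Two distinct pairs *collide* if they can be written as $\{u,x\}$ and $\{u',x'\}$ with $u\approx u'$ and $x\approx x'$.

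The next lemma limits the false overlap that any mislabeling can create. Bounds of this kind for a single permutation appear in [CKMP19, Vas26].

**Lemma 7.** *Assume (1) and $m=n^{o(1)}$. W.h.p., for every $z$ and every confusion family of size $z$, fewer than $kz$ edges of $G$ collide with another edge of $G$. On this event, any $j\le m$ nodes span at most $kj$ edges.*

*Proof.* There are at most $(2n)^z$ families of size $z$. Fix one. Each pair collides with at most $m^4$ others, and at most $zn$ pairs collide with anything.

Suppose that exactly $y\ge kz$ edges collide with another edge. The collision graph on these edges has no isolated vertex. It therefore has a dominating set of size $\lfloor y/2\rfloor$, obtained by padding the smaller color class of a spanning forest. Choosing this set first, the number of possibilities for the $y$ edges is at most

$$\binom{zn}{\lfloor y/2\rfloor}\binom{m^4\lfloor y/2\rfloor}{\lceil y/2\rceil}\le e^zn^{y/2}(em^4)^y.$$

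For large $n$, the family thus violates the claim with probability at most

$$\sum_{y\ge kz}(e^2m^4\sqrt n\,p)^y\le\sum_{y\ge kz}n^{-\eta y/2}\le2n^{-2z}.$$

A union bound over families proves the first claim. For the second, apply the first to a family with one member, and note that any two pairs inside that member collide. $\square$

### 4.2 On the connectivity of a random hypergraph

The following is a form of the contraction bound for network reliability [Kar99, GKP17, CLP24]. We include a proof.

**Lemma 8.** *Consider $N$ independent random subsets of a set $B\subseteq[m]$. Suppose that each crosses every nonempty $U\subsetneq B$ with probability at least $\phi$. For $\gamma\in(0,1)$, they fail to be $k$-connected with probability at most $\gamma^{-k}m^2e^{-(1-\gamma)N\phi}$.*

*Proof.* Add the sets one at a time, and suppose that there are currently $j\ge2$ components. A set that meets $g\ge2$ of them reduces $j(j-1)$ by

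$$(g-1)(2j-g)=g(j-1)+(g-2)(j-g)\ge g(j-1).$$

Summing the crossing probabilities of the components gives $\mathbb E[g\mathbf 1_{g\ge2}]\ge j\phi$. Hence each set multiplies the mean of $j(j-1)$ by at most $1-\phi$. The final hypergraph is therefore disconnected with probability at most $m^2e^{-N\phi}$.

Now erase each set independently with probability $\gamma$, which replaces $\phi$ by $(1-\gamma)\phi$. A list that is not $k$-connected becomes disconnected with probability at least $\gamma^k$. The bound follows. $\square$

### 4.3 On the existence of expanding groups

We pass to a minimal dense substructure, in the spirit of the expanders of Komlós and Szemerédi [KS96].

**Lemma 9.** *If $\lambda_{[m]}\ge\log n$, then every partition of $[m]$ into at least two blocks contains an expanding group.*

*Proof.* For a family $\mathcal C$ of blocks, let $g_{\mathcal C}$ be the number of them met by $A\sim\nu$, and put $D(\mathcal C)=n\,\mathbb E(g_{\mathcal C}-1)_+$. Let

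$$\Phi(r)=w\log(m^{r-1}r!),$$

so that $\Phi(1)=0$ and $\Phi(r)\le\frac r2\log n$ for $r\le m$.

Since $g-1\ge g/2$ for $g\ge2$, the whole partition $\mathcal B$ satisfies $D(\mathcal B)\ge\frac12\sum_{U\in\mathcal B}\lambda(U)\ge\Phi(|\mathcal B|)$. Choose a minimal subfamily $\mathcal C=\{B_1,\dots,B_r\}$ with $r\ge2$ and $D(\mathcal C)\ge\Phi(r)$. Every nonempty proper subfamily $\mathcal C'$ has $D(\mathcal C')\le\Phi(|\mathcal C'|)$. Thus, for $\emptyset\ne I\subsetneq[r]$,

$$\lambda^B(B_I)=D(\mathcal C)-D(\{B_i\}_{i\in I})-D(\{B_i\}_{i\notin I})\ge\Phi(r)-\Phi(|I|)-\Phi(r-|I|).$$

The last expression equals the right side of (3). $\square$

## 5 Proofs for Main Results

In the analysis, we identify every node of $G_a$ with its name in $G'_a$, so that the correct labeling is the identity. In Sections 5.1–5.3, all conclusions are drawn on the event of Lemma 7. We fix $\gamma>0$ with $(1-\gamma)(1+\varepsilon)>1+\varepsilon/2$.

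### 5.1 Analyzing Algorithm 1: Proof of Theorem 1

The algorithm never makes a mistake, and it can stop only when $O(m)$ edges per node cross from labeled to unlabeled copies. This loss is negligible against $\log n$. We make these statements precise in three steps.

**Step 1: Every move is correct.** Suppose that all earlier moves were correct, so that $H\subseteq G$. Let a move produce the labeling $\mu$ of $G_a$, and suppose that $S'=\{v:\mu(v)\ne v\}$ is nonempty. The sets $\{v,\mu(v)\}$, $v\in S'$, form a confusion family of size $2|S'|$.

Each $v\in S'$ has at least $4k+1$ edges $e$ with $\mu(e)\in G$. Only $e=\{v,\mu(v)\}$ can satisfy $\mu(e)=e$, and each of the others collides with its image. Thus at least $2k|S'|$ edges collide, contradicting Lemma 7.

A state of the algorithm is therefore described by the sets $F_x=\{a:x\text{ is labeled in }G_a\}$, all of which contain $1$. A pair $xy$ lies in $H$ exactly when $A_{xy}$ meets $F_x\cap F_y$.

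**Step 2: The state reached without one node.** Fix $v$ and delete it from every graph. Perform correct moves, by a fixed rule, until none remains. Let $(F_x)_{x\ne v}$ be the resulting state. It is independent of the patterns at $v$.

The final state $(\widehat F_x)$ of Algorithm 1 satisfies $\widehat F_x\supseteq F_x$ for all $x\ne v$. Otherwise, consider the first move of the run without $v$ that labels something unlabeled in $\widehat F$. Its restriction to the nodes unlabeled in $\widehat F$ would still be available to Algorithm 1.

We claim that at most $\kappa mn$ pairs $xy$ avoiding $v$ have $A_{xy}$ crossing $F_x\cap F_y$. Such a pair lies in $H$, and is also an edge of some $G_a$ in which it has an unlabeled end. Suppose that one index $a$ accounts for $\kappa n$ of these edges. Repeatedly discard an unlabeled node that has fewer than $\kappa$ of them left, together with its edges. This removes fewer than $\kappa n$ edges. The surviving unlabeled nodes then give a correct move, a contradiction.

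For any fixed family $(F_x)$, the number of these pairs is a sum of independent indicators with mean $n^{-1}\sum_{\{x,y\}}\lambda(F_x\cap F_y)$. If the mean is at least $16\kappa mn$, then by (2) the number is at most $\kappa mn$ with probability at most $e^{-2\kappa mn}$. There are at most $n2^{mn}$ choices of $v$ and the family. So w.h.p., for every $v$, the state reached has mean below $16\kappa mn$. By averaging, some $y\ne v$ then satisfies

$$\frac1n\sum_{x\ne v,y}\lambda(F_x\cap F_y)\le64\kappa m. \tag{4}$$

**Step 3: Restoring the node.** Let $U$ contain $1$ but not all of $T$, and let $F$ contain $1$. Then $T$ crosses $U\cap F$. A pattern that crosses $U\cap F$ meets $F\setminus U$ or $[m]\setminus F$, so

$$\lambda_T\le\lambda(U\cap F)\le\lambda^F(U)+\lambda(F). \tag{5}$$

Let $X_U$ count the nodes $x\ne v$ for which $A_{vx}\cap F_x$ crosses $U$. Condition on the patterns away from $v$, and suppose that (4) holds. Applying (5) with $F=F_x\cap F_y$ gives

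$$\mathbb EX_U\ge\frac{n-2}n\lambda_T-64\kappa m\ge(1+\varepsilon-o(1))\log n.$$

By (2), $\mathbb P(X_U\le\kappa m)\le\gamma^{-\kappa m}n^{-1-\varepsilon/2}$ for large $n$. Since $m=o(\log n)$, a union bound over the at most $n2^m$ choices of $(v,U)$ shows that w.h.p. $X_U>\kappa m$ for all of them.

Suppose that $U=\widehat F_v$ does not contain $T$. Every edge $vx$ counted by $X_U$ lies in the final graph $H$. Some $a\notin U$ belongs to $A_{vx}\cap\widehat F_x$ for at least $\kappa$ of these edges. Labeling $v$ in $G_a$ is then a move, although the algorithm has stopped. Hence every node of every graph in $T$ is labeled, and correctly. $\square$

### 5.2 Analyzing Algorithm 2

A row is *pure* if all its entries are copies of one node. We show that the score forces most rows to be pure, and that certification removes the impure ones. The number of rows lost does not grow from one merge to the next.

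By Lemma 9, the algorithm performs a deterministic sequence of at most $m-1$ merges, ending in $[m]$. Every merged block $B$ satisfies

$$\lambda^B(U)\ge\tfrac14\log n\qquad\text{for all }\emptyset\ne U\subsetneq B. \tag{6}$$

Indeed, either $U=B_I$ for some $I$ and (3) applies, or some $B_i$ crosses $U$ and induction applies.

#### 5.2.1 On the score

Write $\sigma^*$ for the correct labeling and $\operatorname{imp}(\sigma)$ for the number of impure rows of $\sigma$. This is also the number of nodes whose label is not the same in all graphs of $B$.

**Lemma 10.** *Under the assumptions of Theorem 2, the following holds w.h.p. for every merge. If each $B_i$ stores at least $n-n^{0.96}$ rows, all pure, then every admissible $\sigma$ satisfies*

$$\Psi(\sigma)-\Psi(\sigma^*)\ge\operatorname{imp}(\sigma)-n^{0.99}.$$

*Proof.* **Step 1: A bound for one union.** Fix a nonempty $I\subseteq[r]$. For each node $v$, let

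- $b_v(I)$ be the number of distinct labels $\sigma_a(v)$, $a\in B_I$, minus one;
- $t_v(I)$ be the number of edges $vx$ for which the labels $\sigma_a(v)$, $a\in A_{vx}\cap B_I$, are not all equal.

Set both to zero for $I=\emptyset$. We claim that

$$f_I(\sigma)-f_I(\sigma^*)\ge\sum_v\Big(\tfrac12t_v(I)-6k\,b_v(I)\Big). \tag{7}$$

Let $b=\sum_vb_v(I)$. The claim is trivial if $b=0$. Otherwise, put $R_\ell=\{\sigma_a^{-1}(\ell):a\in B_I\}$ for each label $\ell$. Since $\sum_\ell(|R_\ell|-1)=b$, the sets $R_\ell$ with at least two elements form a confusion family of size at most $2b$.

Call an edge $e$ *torn* if its images $\sigma_a(e)$, $a\in A_e\cap B_I$, are not all equal. If an edge counted by $t_v(I)$ is not torn, then two of the $\sigma_a$ interchange its ends, so it lies inside some $R_\ell$. By the second part of Lemma 7, there are at most $2kb$ such edges. Hence at least $\frac12\sum_vt_v(I)-2kb$ edges are torn.

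Distinct edges with a common image collide, and at most $2kb$ edges collide. The remaining edges of the true union have disjoint sets of images, and the torn ones have at least two images each. So $f_I(\sigma)-f_I(\sigma^*)$ is at least the number of torn edges minus $4kb$, which proves (7).

Summing (7) gives $\Psi(\sigma)-\Psi(\sigma^*)\ge\sum_v\psi_v$, where

$$\psi_v=\sum_qq^{-1}\,\mathbb E\Big[\tfrac12t_v(J_q)-6k\,b_v(J_q)\Big].$$

Since $\sum_qq^{-1}\le2r$, we always have $\psi_v\ge-12km^2$.

**Step 2: Most nodes are regular.** Let $c_v(I)$ count the edges $vx$ for which $A_{vx}\cap B$ crosses $B_I$. Call $v$ *regular* if it lies in a stored row of every $B_i$ and

$$c_v(I)\ge0.4\,w\log\binom r{|I|}\qquad\text{for all }\emptyset\ne I\subsetneq[r]. \tag{8}$$

The variable $c_v(I)$ is binomial, with mean at least $0.8$ times the right side of (3). By (2), and because $w\to\infty$, condition (8) fails with probability at most

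$$n^{-1/40}\sum_I\binom r{|I|}^{-w/10}\le mn^{-1/40}.$$

By Markov's inequality, w.h.p. it fails at most $n^{0.976}$ times in total over all nodes and merges. Each merge then has at most $n^{0.976}+mn^{0.96}\le n^{0.98}$ irregular nodes.

**Step 3: The contribution of a regular node.** If $v$ is regular, its label is constant on each $B_i$. These labels divide $[r]$ into classes $I_1,\dots,I_j$ of sizes $r_1\ge\dots\ge r_j$. If $j=1$, then $\psi_v=0$. Otherwise $r_i\le r/2$ for $i\ge2$, and

$$L:=\sum_{i\ge2}r_i\log_2(r/r_i)\ge1.$$

Since $\mathbb Eb_v(J_q)\le\sum_{i\ge2}\min(1,qr_i)$,

$$\sum_qq^{-1}\mathbb Eb_v(J_q)\le\sum_{i\ge2}\sum_q\min(q^{-1},r_i)\le\sum_{i\ge2}r_i\big(3+\log_2(r/r_i)\big)\le4L. \tag{9}$$

Next, consider an edge at $v$ whose pattern meets $g\ge2$ of the sets $B_{I_1},\dots,B_{I_j}$. From each of these $g$ classes, select one block that the pattern meets. One of the rates $q$ lies in $[1/g,2/g)$. At that rate, $J_q$ contains at least two selected indices with probability at least

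$$1-(1-1/g)^g-(1-1/g)^{g-1}\ge1-\tfrac1e-\tfrac12>\tfrac18.$$

The edge therefore contributes at least $g/16$ to $\sum_qq^{-1}\mathbb Et_v(J_q)$. The sum of $g$ over these edges is $\sum_ic_v(I_i)$. By (8) and the inequality $\binom r{r_i}\ge(r/r_i)^{r_i}$, this sum is at least $wL/4$. Combining with (9), for large $n$,

$$\psi_v\ge(w/128-24k)L\ge1.$$

It follows that $\sum_v\psi_v\ge\operatorname{imp}(\sigma)-(1+12km^2)n^{0.98}$, which proves the lemma. $\square$

#### 5.2.2 On certification

**Lemma 11.** *On the event of Lemma 7, if $\operatorname{imp}(\sigma)\le n/4$, then every certified set of rows of $\sigma$ contains only pure rows.*

*Proof.* Suppose that the set $S$ of impure rows in a certified set $W$ is nonempty. Some row of $S$ has $k$-connected patterns with the rows of $W\setminus S$, which are pure. Let $u_1,\dots,u_j$ be the distinct nodes in that row, where $2\le j\le m$. Let $U_i$ be the set of graphs in which its ent
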